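\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\un}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta_\star}

\title{The Exact Price of Gossip Without Feedback\\
in Distributed Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that do not know who hears them can normalize the rows of their gossip
matrices, but not the columns. Morral, Bianchi and Fort showed that the
adaptation-diffusion algorithm still finds the right point when these matrices
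are doubly stochastic in expectation, though with a larger error than a
centralized method. We determine how much of this loss is due to the network
rather than to the algorithm.

For every i.i.d.\ protocol with an irreducible mean, we give an explicit
covariance matrix $V$ and show that a damped and averaged diffusion attains it.
We then prove that $V$ is the exact local minimax covariance over all
algorithms, with unlimited memory and message length, when the guarantee must
hold for every network size. It remains the exact constant in large pull
networks where every agent is heard many times through short messages. For
linear methods, such as gradient tracking, a finite-time version of the bound
holds on each fixed network. In particular, with symmetric weights and any
positive rate of packet loss, the worst-case error of these methods on a planar
graph of bounded degree is bounded below independently of the number of agents.
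\end{abstract}

\section{INTRODUCTION}

A network of $N\geq2$ agents looks for the root of a sum of vector fields, each
of which is observed with noise by a single agent. The adaptation-diffusion
algorithm alternates two operations at every agent $i$:
\begin{align*}
\texttt{[Local step]}\quad&\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}\,,\\
\texttt{[Gossip step]}\quad&\theta_{n,i}=\textstyle\sum_j w_n(i,j)\,\tilde\theta_{n,j}\,.
\end{align*}
Here $Y_{n,i}\in\bR^d$ is an observation, and the matrices $W_n=[w_n(i,j)]$ are
independent and identically distributed (i.i.d.), non-negative and
row-stochastic. Their law is called the \emph{protocol}. In distributed
optimization, $Y_{n,i}=-\nabla f_i(\theta_{n-1,i})+\xi_{n,i}$ and the goal is to
minimize $\sum_if_i$.

{\bf Feedback and double stochasticity}. A receiver can normalize its own row
of $W_n$. To normalize a column, a sender has to learn who received its
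message, and this feedback is missing under broadcast or unacknowledged packet
loss. Morral, Bianchi and Fort~\cite{mbf} found two consequences. First, the
algorithm minimizes $\sum_iv_if_i$, where $v$ is the Perron vector of
$\Wb:=\E[W_1]$. The limit is therefore correct if $\Wb$ is doubly stochastic, in
which case we call the protocol \emph{balanced}. Second, even a balanced
protocol inflates the asymptotic covariance, whereas matrices that are doubly
stochastic at every round give the centralized one~\cite{bfh,mbf}.

These are statements about one algorithm. Methods such as EXTRA~\cite{extra}
and gradient tracking~\cite{diging} remove the effect of heterogeneous costs on
doubly stochastic networks, so one may hope that a better method also removes
the second loss. We ask for the smallest error that can be reached with a given
protocol.

{\bf Earlier work}. Frasca and Hendrickx~\cite{fh} bound from above the
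deviation of the plain consensus iteration under balanced protocols, and point
out a trade-off between its speed and its accuracy. For one-way exchanges on the
complete graph, heterogeneity appears in the leading term of the upper bound of
de Vos \emph{et al.}~\cite{el}. Among lower bounds, \cite{whay} concerns the
Push-Pull algorithm on periodic networks, and \cite{lcly} gives worst-case
orders for span-type methods with a fixed row-stochastic matrix. Hendrickx and
Tsitsiklis~\cite{ht} show that anonymous deterministic agents cannot compute
averages by broadcast on arbitrary digraphs, a statement that gives no rate for
balanced protocols. Exact averaging is possible with additional resources:
out-degrees~\cite{kdg}, a running sum for each identified link~\cite{hvd}, or
labels together with $N$-dimensional messages~\cite{lsy}. None of these works
identifies the optimal error for a given random protocol.

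Our argument links the two observations of~\cite{mbf}. In a balanced network,
the number of agents that hold a given cost is tied to the law of the links
through the Perron vector. Agents that cannot count one another must in effect
estimate this vector from $n$ random matrices, and so they face a
Cram\'er--Rao bound. The proofs borrow the duplication of agents
from~\cite{ht}, and the tilting of laws from efficiency theory for centralized
optimization~\cite{dr} and for Markov chains~\cite{gw}. The algorithm combines
the two time scales of Kar and Moura~\cite{km} with the averaging of Polyak and
Juditsky~\cite{pj}.

{\bf Contributions}.
\begin{enumerate}
\item We attach a covariance matrix $V$ to each protocol and problem, and show
that a damped diffusion attains it with one vector per message
(Theorem~\ref{th:clt}). Links may be correlated with each other and with the
observations.
\item We prove that $V$ is the exact local minimax covariance over \emph{all}
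algorithms, when the network size is unrestricted (Theorem~\ref{th:main}). The
agents may use labels, randomness and unlimited messages, and they may rely on
the protocol being balanced.
\item We obtain the same exact constant for large populations with independent
links and independent observations, over all algorithms with short messages
(Theorem~\ref{th:pull}).
\item For linear methods we give a matching bound that holds on every fixed
network and at every horizon (Theorem~\ref{th:lin}). We evaluate it for several
protocols and show that it can exclude any speedup in $N$.
\end{enumerate}
Each lower bound needs some restriction. On a fixed network, labelled agents
with unlimited messages can flood their data and then act as a central solver.

Section~\ref{sec:opt} treats scalar quadratic costs, for which everything is
explicit. Section~\ref{sec:gen} defines $V$ in general, Section~\ref{sec:rate}
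shows that it is attained, and Section~\ref{sec:low} shows that it is optimal.
Remarks and a numerical example follow. The proofs are in the appendices.

\emph{Notations:} The matrix $\Wb=[\bar w(i,j)]$ is always irreducible, and $v$
is the positive probability vector with $v^T\Wb=v^T$. For $x=(x_1,\dots,x_N)$
with $x_i\in\bR^d$, we write $\av{x}:=\sum_iv_ix_i$, and $N\times N$ matrices act
on the index $i$. We set $J:=\un v^T$ and $J_\bot:=I-J$. The Euclidean norm is
$|\cdot|$, and $\succeq$ is the order on symmetric matrices.

\section{Distributed Optimization}
\label{sec:opt}

\subsection{Framework}

Let $d=1$ and $f_i(\theta)=\frac12(\theta-\ts-x_i)^2$, where $\un^Tx=0$. The
minimizer of $\sum_if_i$ is $\ts$, and $x$ measures the heterogeneity of the
costs. The $k$th gradient evaluation of agent $i$ returns
$-f_i'(\theta)+\xi_{k,i}$.

\begin{assum}\label{as:opt}
The protocol is balanced, so that $v=\un/N$. The vectors $\xi_k\in\bR^N$ are
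i.i.d., centered, square integrable and independent of $(W_n)_n$.
\end{assum}

The centralized variance is $\Sigma:=\E\av{\xi_1}^2$. The protocol enters
through the matrix
\begin{equation}\label{eq:Gamma}
\Gamma:=\E[\eta_1\eta_1^T],\qquad
\eta_n^T:=\tfrac1N\un^T(W_n-I)Z,\qquad Z:=(I-\Wb+J)^{-1}.
\end{equation}

A \emph{linear method} maintains a list of vectors of $\bR^N$, whose $i$th
coordinates are stored by agent $i$. The list initially contains $0$. In any
fixed order, the method may append
\begin{itemize}
\item a linear combination of listed vectors, with deterministic scalar
coefficients;
\item the noisy gradients at a listed vector (at most $m$ times);
\item the products of all listed vectors by the next matrix $W_k$ (at most $n$
times).
\end{itemize}
It outputs a listed vector $\hat\theta$. The coefficients may be tuned to $m$,
$n$, $x$ and the protocol. When each exchange is counted as a round, this class
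contains adaptation-diffusion, EXTRA and gradient tracking, with any
deterministic schedule of step sizes, momentum, local steps and averaging.

We also consider the \emph{damped diffusion}
\begin{equation}\label{eq:algo}
\theta_n=\theta_{n-1}+\beta_n(W_n-I)\theta_{n-1}+\gamma_nY_n,\qquad
\bar\theta_n:=\frac1n\sum_{k=0}^{n-1}\theta_k,
\end{equation}
where $\beta_n=n^{-1/8}$, $\gamma_n=\gamma_\star n^{-3/4}$, $\gamma_\star>0$ and
$\theta_0$ is deterministic. For $\theta_0=0$ it is a linear method.

\subsection{Results}

\begin{theo}\label{th:lin}
Let Assumption~\ref{as:opt} hold. For $m,n\geq1$, set
\begin{equation}\label{eq:b}
b:=\frac{\Sigma}{m}+x^T\Gamma\,(nI+N\Gamma)^{-1}x .
\end{equation}
\begin{enumerate}
\item For every linear method and every $r>0$,
\[
\max_{\ts=\pm r}\ \frac1N\sum_{i=1}^N\E(\hat\theta_i-\ts)^2\ \geq\
\frac{b\,r^2}{b+r^2}\,.
\]
\item The damped diffusion satisfies
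$n\,\E(\bar\theta_{n,i}-\ts)^2\to\Sigma+x^T\Gamma x$ for every $i$.
\end{enumerate}
\end{theo}

The two statements match when $m=n\to\infty$. We call $x^T\Gamma x$ the
\emph{price} of the protocol. Since $\Gamma\un=0$, and since $\Gamma=0$ exactly
when $\un^TW_1=\un^T$ almost surely, we obtain a dichotomy.

\begin{coro}\label{co:dich}
Suppose that the gradients are exact. Linear methods can reach a mean square
error $o(1/n)$ for all $(\ts,x)$ if and only if $W_1$ is almost surely doubly
stochastic.
\end{coro}

\subsection{Success and Failure of Speedup}

Let the agents be the vertices of a connected graph with Laplacian $L$, and let
$L^+$ be the pseudo-inverse of $L$. Each transmission from one agent to another
is lost independently with probability $p<1$. The receiver then moves the
corresponding weight to the diagonal. Set $\kappa:=2p/(1-p)$. The following
protocols are balanced.

{\bf Scenario 1.} All edges are used in both directions at every round, with
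symmetric positive weights $q_{ij}$.

{\bf Scenario 2.} One uniformly chosen agent broadcasts, and its neighbors give
it a weight $q\in(0,1]$~\cite{aysal}.

{\bf Scenario 3.} The graph has a Hamiltonian cycle, and each agent listens
only to its successor, with a weight $q\in(0,1]$.

\begin{prop}\label{pr:ex}
In Scenario 1, $\Gamma\succeq\kappa N^{-2}L^+$, with equality for equal weights.
In Scenario 2, $\Gamma=N^{-1}(J_\bot+\kappa L^+)$. In Scenario 3,
$\Gamma=\frac12\kappa N^{-2}J_\bot$.
\end{prop}

The quantity $x^TL^+x$ is the energy of the electrical current with sources
$x$. Electrical quantities also govern estimation from relative
measurements~\cite{bh}. On a planar graph of maximal degree $D$, the second
eigenvalue of $L$ is at most $8D/N$~\cite{st}. This gives the following bound.

\begin{coro}\label{co:planar}
Consider Scenario 1 with $p>0$ on a planar graph of maximal degree $D$. There is
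an $x$ with $\frac1N\sum_ix_i^2=1$ such that, for all symmetric weights and all
linear methods,
\[
\max_{\ts=\pm1}\ \frac1N\sum_i\E(\hat\theta_i-\ts)^2\geq\frac1{2+8Dn/\kappa}\,.
\]
\end{coro}

The bound does not depend on $N$, whereas independent noises of unit variance
give a centralized error $1/(Nn)$. For the same $x$, Scenario 3 has price
$\kappa/(2N)$. On a square grid with an even side, discarding all links except
one directed cycle therefore divides the worst-case price by a factor of order
at least $N$.

\section{General Setting}
\label{sec:gen}

Let $(\omega_n)_n$ be i.i.d.\ with law $\mu$, and let
\[
W_n=W(\omega_n),\qquad Y_{n,i}=y_i(\theta_{n-1,i},\omega_n).
\]
As in~\cite{mbf}, the observations need not be gradients, and they may be
correlated with the weights. The protocol need not be balanced. Set
$h_i(\theta):=\E\,y_i(\theta,\omega_1)$ and $h:=\sum_iv_ih_i$.

\begin{assum}\label{as:gen}
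\begin{enumerate}
\item The maps $y_i(\cdot,\omega)$ have a common Lipschitz constant, and
$\E|y_i(0,\omega_1)|^2<\infty$.
\item For some $\alpha>0$ and all $\theta,\theta'$,
$(\theta-\theta')^T(h(\theta)-h(\theta'))\leq-\alpha|\theta-\theta'|^2$.
\item At the unique root $\ts$ of $h$,
$h(\theta)=-H(\theta-\ts)+O(|\theta-\ts|^2)$ for some matrix $H$.
\end{enumerate}
\end{assum}

The second condition makes $H$ invertible. Since $\sum_iv_ih_i(\ts)=0$, the
Poisson equation
\[
\psi_i-(\Wb\psi)_i=h_i(\ts),\qquad\av{\psi}=0,
\]
has a unique solution. Define the centered variables $\zeta_i$ and the matrix
$V$ by
\begin{equation}\label{eq:V}
\zeta_i(\omega):=y_i(\ts,\omega)+\big((W(\omega)-I)\psi\big)_i,\qquad
V:=H^{-1}\,\E\big[\av{\zeta}\av{\zeta}^T\big]\,H^{-T}.
\end{equation}
If the weights are independent of the observations, the middle factor is the
covariance of $\av{y(\ts,\omega)}$ plus that of $\av{(W-I)\psi}$. In
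Section~\ref{sec:opt}, $H=1$ and $\psi=Zx$, so that $V=\Sigma+x^T\Gamma x$.

\section{Convergence Rate}
\label{sec:rate}

\begin{theo}\label{th:clt}
Under Assumption~\ref{as:gen}, the damped diffusion satisfies, for every $i$,
\begin{equation}\label{eq:exp}
\sqrt n\,(\bar\theta_{n,i}-\ts)
=\frac1{\sqrt n}\sum_{k=1}^nH^{-1}\av{\zeta(\omega_k)}+r_{n,i},
\end{equation}
where $r_{n,i}\to0$ in $L^1$, and in $L^2$ if $h$ is affine. In particular,
$\sqrt n(\bar\theta_{n,i}-\ts)$ converges in law to $\mathcal N(0,V)$.
\end{theo}

In~\cite{mbf}, the rescaled disagreement between the agents keeps fluctuating,
and its variance enters the limiting covariance. Damping makes it converge to
$\psi$. The random links still act on $\psi$, and we show next that the
resulting noise cannot be removed.

\section{Lower Bounds for Arbitrary Algorithms}
\label{sec:low}

\subsection{Main Result}

An unrestricted algorithm could simply output $\ts$, so optimality has to be
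measured on a neighborhood of the given network. Fix a \emph{base network}
satisfying Assumption~\ref{as:gen}, and call its nodes \emph{sites}.

A \emph{replica} places $M_i$ agents at site $i$, and has $M=\sum_iM_i$ agents in
all. At each round, one $\omega$ is drawn for the whole network, and one
\emph{speaker} is drawn independently and uniformly at each site. An agent of
site $i$ observes $y_i(\theta,\omega)$ at a point $\theta$ of its choice. For
each $j\neq i$ with $w(i,j)>0$, it hears the speaker of site $j$ with weight
$w(i,j)$, and it keeps the weight $w(i,i)$ for itself. This is an i.i.d.\
row-stochastic protocol on $M$ agents. It is balanced if and only if
$(M_i/M)_i$ is the Perron vector of the mean matrix on the sites. In that case,
it has the same root and the same matrix $V$ as the network of sites.

Given a horizon $n$ and a radius $c>0$, we allow two changes to the base
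network:
\begin{enumerate}
\item the law $\mu$ is replaced by a law $\mu'$ with
$|d\mu'/d\mu-1|\leq c/\sqrt n$;
\item at each round, independently and with probability $n^{-2}$, a fixed
stochastic matrix $W^\circ$ is used instead of $W(\omega)$.
\end{enumerate}
The second change only serves to make the Perron vector rational. Let
$\mathcal N_n(c)$ be the set of \emph{balanced} replicas of the networks so
obtained, of any size, with any assignment of the labels $1,\dots,M$ to the
agents. The \emph{target} $\ts'$ of such a replica is the root of the unweighted
sum of its agents' mean fields.

Algorithms are arbitrary. Each agent knows the base network, $n$, $c$, $M$, its
label and its site, but not $\mu'$, $W^\circ$ or the sizes $M_i$. It may use
private and shared randomness, unlimited memory and unlimited messages. Fix
$u\in\bR^d$. After $n$ rounds each agent $a$ outputs a number $T_a$. For a set
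$\mathcal N$ of networks, define
\[
\cR(\mathcal N):=\inf_{\text{algorithms}}\ \sup_{\mathcal N}\ \max_a\
\E\,(T_a-u^T\ts')^2 .
\]

\begin{theo}\label{th:main}
Under Assumption~\ref{as:gen}, for every $u\in\bR^d$,
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\,n\,\cR(\mathcal N_n(c))
=\lim_{c\to\infty}\limsup_{n\to\infty}\,n\,\cR(\mathcal N_n(c))=u^TVu .
\]
Moreover, fix $c$ and any sequence of networks in $\mathcal N_n(c)$, and start
the damped diffusion from a fixed common point. Then
$\sqrt n(\bar\theta_{n,a}-\ts')$ converges in law to $\mathcal N(0,V)$ at every
agent $a$.
\end{theo}

The damped diffusion thus reaches the optimal covariance, although it uses
neither labels nor any knowledge of the network.

\subsection{A Special Case: Pull Gossip with Independent Links}

The hard networks in Theorem~\ref{th:main} have $n^3$ agents, and most of them
never speak. We now let all agents communicate independently at every round, so
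that each of them is heard $n$ times on average.

\begin{assum}\label{as:pull}
The variable $\omega=(\omega^1,\dots,\omega^N)$ has independent components with
laws $\mu_i$, and $y_i$ depends on $\omega$ only through $\omega^i$. Row $i$ of
$W$ has a single non-zero entry, in a column $j_i(\omega^i)$. Moreover,
$\bar w(i,i)>0$ for all $i$.
\end{assum}

A \emph{population} again has $M_i$ agents at site $i$. At each round, every
agent displays a message of $B\geq1$ bits. Every agent of site $i$ draws its own
independent $\omega^i$ with law $\mu'_i$ and observes $y_i(\theta,\omega^i)$ at a
point of its choice. It also reads the message of an independent, uniformly
chosen agent of site $j_i(\omega^i)$. The agent that is read is not told.

Let $\mathcal P_M(c)$ be the set of balanced, labelled populations of size $M$
with $|d\mu'_i/d\mu_i-1|\leq c/\sqrt{Mn}$ for all $i$. Apart from the message
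length, algorithms are as general as before. For these populations, the
matrix~\eqref{eq:V} equals $(V_0+o(1))/M$, where
\[
V_0:=H^{-1}\Big(\sum_iv_i\,\E[\zeta_i\zeta_i^T]\Big)H^{-T}.
\]

\begin{theo}\label{th:pull}
Let Assumptions~\ref{as:gen} and~\ref{as:pull} hold. Let $n$ and $B$ depend on
$M$ in such a way that $n4^B=o(M)$. Then
\[
\lim_{c\to\infty}\liminf_{M\to\infty}\,Mn\,\cR(\mathcal P_M(c))\geq u^TV_0u .
\]
If also $n/\log^6M\to\infty$ and $2^B/\log M\to\infty$, then
$\limsup_{M}Mn\,\cR(\mathcal P_M(c))\leq u^TV_0u$ for every $c$.
\end{theo}

With exact observations, the middle factor of $V_0$ is the asymptotic covariance
of $h_{X_k}(\ts)$ along a Markov chain $(X_k)_k$ with kernel $\Wb$. In this
sense, $M$ agents that gossip without feedback are worth exactly $M$ independent
tokens walking through the network.

\section{Concluding Remarks}

\begin{enumerate}
\item {\bf The bias and the excess variance have one cause.} The variable
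$H^{-1}\av{\zeta}$ gives the first-order shift of the limit point when the
protocol changes (Lemma~\ref{le:target}). It is also the noise
in~\eqref{eq:exp}. The price of a protocol is the squared sensitivity of its
limit point.

\item {\bf Centralized accuracy requires double stochasticity.} Take a balanced
protocol that is independent of the observations. Then $V$ is the centralized
covariance for all problems if and only if $W_1$ is almost surely doubly
stochastic.

\item {\bf Local work does not replace communication.} The second term
of~\eqref{eq:b} does not depend on the number $m$ of gradient evaluations.

\item {\bf Longer messages remain open in the pull model.}
Theorem~\ref{th:pull} allows slightly fewer than $\frac12\log_2(M/n)$ bits.
Unlimited messages remove the price by flooding. We have not settled the range
in between, which includes polylogarithmic lengths.
\end{enumerate}

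\section{Numerical Example}

The experiment of~\cite{mbf} has $N=5$, edges $12,14,23,34,35,45$,
$x=(-4,4,4,0,-4)^T$ and $\Sigma=1/5$. One checks that $L$ maps
$\frac1{11}(-8,28,20,0,-12)^T$ to $x$, so that $x^TL^+x=272/11$. For lossless
broadcast gossip, Proposition~\ref{pr:ex} gives $V=1/5+64/5=13$, which is $65$
times the centralized value. In Scenario 1 with equal weights and $p=0.1$, the
price is $544/2475\approx0.22$, which about doubles the centralized value.

\appendices

\section{Proof of Theorem~\ref{th:lin}}

The second statement is Theorem~\ref{th:clt} with an affine $h$. We prove the
first.

Call \emph{monomial} a product $W_{t_l}\cdots W_{t_1}$ with
$n\geq t_l>\dots>t_1\geq1$ and $l\geq0$. The $k$th gradient call at a vector $z$
returns $-z+(\ts\un+x+\xi_k)$. By induction, every listed vector has the form
$\sum_{k\leq m}A_k(\ts\un+x+\xi_k)$, where each $A_k$ is a deterministic linear
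combination of monomials in the matrices used so far.

Write $\hat\theta$ in this form. Let $c_k$ be the sum of the coefficients of
$A_k$, and set $A=\sum_kA_k$ and $c=\sum_kc_k$. Then $A_k\un=c_k\un$ and
$\un^T\E A_k=c_k\un^T$. The average of the two risks at $\ts=\pm r$ is
\begin{equation}\label{eq:three}
(c-1)^2r^2+\frac1N\sum_k\E|A_k\xi_k|^2+\frac1N\E|Ax|^2 .
\end{equation}
By Jensen's inequality,
$\frac1N\E|A_k\xi_k|^2\geq\E\big(\E[\av{A_k\xi_k}\mid\xi_k]\big)^2=c_k^2\Sigma$.
The second term of~\eqref{eq:three} is therefore at least $c^2\Sigma/m$.

For the third term, introduce the random matrix
\[
X:=\Gamma+\frac1N\Big(\sum_{t=1}^n\eta_t\Big)\un^T .
\]
We have $\E\eta_t=0$. Since $Z(I-\Wb)=J_\bot$, we also have
$\frac1N\un^T(W_t-I)=\eta_t^T(I-\Wb)$. Let $U=W_{t_l}\cdots W_{t_1}$ be a
monomial. By independence and because $\un^T\Wb=\un^T$,
\[
\E\big[\tfrac1N\eta_{t_j}\un^TU\big]=\Gamma(I-\Wb)\Wb^{\,j-1},
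\qquad1\leq j\leq l,
\]
while the indices that do not occur in $U$ contribute zero. The sum over $j$
telescopes, and
\[
\E[XU]=\Gamma\Wb^{\,l}+\Gamma(I-\Wb^{\,l})=\Gamma .
\]
Hence $\E[XA]=c\,\Gamma$. Moreover,
$\E[XX^T]=\Gamma^2+\frac nN\Gamma=\frac1N\Gamma(nI+N\Gamma)$.

Let $z=(nI+N\Gamma)^{-1}x$ and $b_0=z^T\Gamma x$. The Cauchy--Schwarz inequality
gives
\[
c^2b_0^2=\big(\E[z^TXAx]\big)^2\leq\E|X^Tz|^2\ \E|Ax|^2=\frac{b_0}N\,\E|Ax|^2 .
\]
Thus the third term of~\eqref{eq:three} is at least $c^2b_0$. The whole sum is
at least $(c-1)^2r^2+c^2b$, whose minimum over $c$ is $br^2/(b+r^2)$.
\hfill$\square$

\section{Proofs of Proposition~\ref{pr:ex} and Corollary~\ref{co:planar}}

Let $\un^Tx=0$ and $\psi=Zx$, so that $(I-\Wb)\psi=x$. Then $N^2x^T\Gamma x$ is
the variance of the centered variable $G:=\un^T(W_1-I)\psi$.

In Scenario 1, the numbers $\iota_{ij}=(1-p)q_{ij}(\psi_i-\psi_j)$ form a flow
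with $\sum_j\iota_{ij}=x_i$. Each edge carries two independent links, so that
\[
\operatorname{Var}G=2p(1-p)\sum_{\text{edges}}q_{ij}^2(\psi_i-\psi_j)^2
=\kappa\sum_{\text{edges}}\iota_{ij}^2 .
\]
With $z=L^+x$, we have
$x^TL^+x=\sum_{\text{edges}}\iota_{ij}(z_i-z_j)=\sum_{\text{edges}}(z_i-z_j)^2$.
The Cauchy--Schwarz inequality gives $\sum\iota_{ij}^2\geq x^TL^+x$, which is
Thomson's principle. For equal weights, $\iota_{ij}=z_i-z_j$ and equality holds.

In Scenario 2, $I-\Wb=q(1-p)L/N$. Given that $j$ broadcasts, $G$ has mean
$q(1-p)(L\psi)_j=Nx_j$ and variance $q^2p(1-p)\sum_{i\sim j}(\psi_i-\psi_j)^2$.
Averaging over $j$ yields $\operatorname{Var}G=N|x|^2+N\kappa\,x^TL^+x$.

In Scenario 3, number the agents along the cycle. Then
$q(1-p)(\psi_i-\psi_{i+1})=x_i$, and $\operatorname{Var}G=p|x|^2/(1-p)$.

For the corollary, observe that
$\Gamma(nI+N\Gamma)^{-1}=\frac1N\big(I-n(nI+N\Gamma)^{-1}\big)$ is increasing in
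$\Gamma$. Hence $b\geq\frac1Nx^T(I+NnL/\kappa)^{-1}x$ in Scenario 1. Take for $x$
an eigenvector of $L$ for its second eigenvalue, with $|x|^2=N$. Then
$b\geq(1+8Dn/\kappa)^{-1}$, and Theorem~\ref{th:lin} with $r=1$ gives the claim.
\hfill$\square$

\section{Proof of Theorem~\ref{th:clt}}

Let $\|x\|^2=\sum_iv_i|x_i|^2$ and $\cF_n=\sigma(\omega_1,\dots,\omega_n)$. The
letter $C$ denotes constants independent of $n$. By irreducibility, there is a
$\lambda>0$ such that, whenever $\av{x}=0$,
\begin{equation}\label{eq:gap}
\sum_iv_i\,x_i^T\big((I-\Wb)x\big)_i
=\frac12\sum_{i,j}v_i\bar w(i,j)|x_i-x_j|^2\geq\lambda\|x\|^2 .
\end{equation}
Set $\epsilon_n=\gamma_n/\beta_n=\gamma_\star n^{-5/8}$ and
\[
e_n=\av{\theta_n}-\ts,\qquad\phi_n=J_\bot\theta_n/\epsilon_{n+1},\qquad
R_n=\phi_n-\psi .
\]
Recursion~\eqref{eq:algo} reads $\theta_n=\theta_{n-1}+\gamma_nK_n$, where
\[
K_n=Y_n+(W_n-I)\phi_{n-1}=\zeta(\omega_n)+(W_n-I)R_{n-1}+G_n .
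\]
Here $G_n=Y_n-y(\ts,\omega_n)$ satisfies
$\|G_n\|\leq C(|e_{n-1}|+\epsilon_n\|\phi_{n-1}\|)$. It follows that
\[
e_n=e_{n-1}+\gamma_n\av{K_n},\qquad
\phi_n=\frac{\epsilon_n}{\epsilon_{n+1}}\,(\phi_{n-1}+\beta_nJ_\bot K_n),
\]
with $\epsilon_n/\epsilon_{n+1}=1+O(1/n)$, and that
\begin{align}
\E[\av{K_n}\mid\cF_{n-1}]&=h(\ts+e_{n-1})+O(\epsilon_n\|\phi_{n-1}\|),
\label{eq:mean}\\
\E[J_\bot K_n\mid\cF_{n-1}]&=-(I-\Wb)R_{n-1}
+O(|e_{n-1}|+\epsilon_n\|\phi_{n-1}\|),\nonumber\\
\E[\|K_n\|^2\mid\cF_{n-1}]&\leq C(1+|e_{n-1}|^2+\|R_{n-1}\|^2).\nonumber
\end{align}

\subsection{Second moments}

The numbers $a_n=\E|e_n|^2$ and $b_n=\E\|R_n\|^2$ are finite. Expand the squares,
and use the monotonicity of $h$, inequality~\eqref{eq:gap} and Young's
inequality. Since $\epsilon_n^2=O(\gamma_n)$ and
$\epsilon_n+1/(n\beta_n)=O(\beta_n)$, we get for large $n$
\begin{align*}
a_n&\leq(1-\alpha\gamma_n)a_{n-1}+C\gamma_n^2(1+b_{n-1}),\\
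b_n&\leq(1-\lambda\beta_n)b_{n-1}+C\beta_n(a_{n-1}+\beta_n).
\end{align*}
With this $C$, set $C'=2C/\lambda$. Once $C\gamma_n(1+C')\leq\alpha$, these
inequalities leave the region $\{a\leq A,\ b\leq C'A\}$ invariant for every
$A\geq1$. Both sequences are therefore bounded.

The first inequality now gives
$a_n/\gamma_n\leq(1-\alpha\gamma_n/2)\,a_{n-1}/\gamma_{n-1}+C\gamma_n$ for large
$n$, so that $a_n=O(\gamma_n)$. The second one gives $b_n\to0$, because
$\sum_n\beta_n=\infty$.

\subsection{Averaging}

Write $\av{K_k}=\av{\zeta(\omega_k)}-He_{k-1}+\Delta_k+\rho_k$, where $\Delta_k$
is $\av{(W_k-I)R_{k-1}+G_k}$ minus its conditional mean. Then
$\E|\Delta_k|^2\to0$. By~\eqref{eq:mean},
$|\rho_k|\leq C|e_{k-1}|^2+C\epsilon_k\|\phi_{k-1}\|$, and the first of these two
terms is absent if $h$ is affine. Summing over $k$,
\[
H\sum_{k=1}^ne_{k-1}=\sum_{k=1}^n\av{\zeta(\omega_k)}+\sum_{k=1}^n\Delta_k
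+\sum_{k=1}^n\rho_k-\sum_{k=1}^n\frac{e_k-e_{k-1}}{\gamma_k}.
\]
The martingale $\sum\Delta_k$ is $o(\sqrt n)$ in $L^2$. The two parts of the
bound on $\sum|\rho_k|$ are $O(n^{1/4})$ in $L^1$ and $O(n^{3/8})$ in $L^2$.
Summation by parts bounds the $L^2$ norm of the last sum by
\[
C+\frac{\sqrt{a_n}}{\gamma_n}
+\sum_{k<n}\sqrt{a_k}\,\big(\gamma_{k+1}^{-1}-\gamma_k^{-1}\big)=O(n^{3/8}).
\]
Finally, $\theta_{k,i}-\ts=e_k+\epsilon_{k+1}\phi_{k,i}$, and
$\sum_{k<n}\epsilon_{k+1}\phi_{k,i}$ is $O(n^{3/8})$ in $L^2$. This
proves~\eqref{eq:exp}. \hfill$\square$

\section{Preliminary Results for the Lower Bounds}
\label{app:prel}

\begin{lemma}\label{le:target}
Let $|d\mu'/d\mu-1|\leq\epsilon$, let $\E'$ be the expectation under $\mu'$, and
let $v'$ be the Perron vector of $\E'W$. For small $\epsilon$, the map
$h'=\sum_iv_i'\,\E'y_i$ has a unique root $\ts'$, and
\[
\ts'-\ts=H^{-1}\sum_iv_i\,\E'\zeta_i+O(\epsilon^2)
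\]
uniformly in $\mu'$. The same holds if the weights $v'$ are changed by
$O(\epsilon^2)$.
\end{lemma}

\begin{proof}
We have $v'=v+O(\epsilon)$, and $\E'\zeta_i=O(\epsilon)$ because $\E\zeta_i=0$.
Since $v'^T(\E'W-I)=0$, definition~\eqref{eq:V} gives the identity
$h'(\ts)=\sum_iv'_i\,\E'\zeta_i$. The map $h'-h$ has Lipschitz constant
$O(\epsilon)$. Hence $-h'$ is strongly monotone, and its root satisfies
$|\ts'-\ts|=O(\epsilon)$. Therefore
$0=h'(\ts')=h'(\ts)-H(\ts'-\ts)+O(\epsilon^2)$. Changing the weights by
$O(\epsilon^2)$ changes $h'(\ts)$ by $O(\epsilon^2)$.
\end{proof}

The next statement is the van Trees inequality~\cite{gl} for the prior density
$\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$, whose Fisher information is
$\pi^2/\tau^2$.

\begin{lemma}\label{le:vt}
Let $s$ be bounded and centered under a probability $\nu$. Let
$\nu_t=(1+ts)\nu$ and $0<\tau<1/\|s\|_\infty$. For every $g\in\bR$ and every
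randomized statistic $T$ of $\ell$ independent samples from $\nu_t$,
\[
\sup_{|t|\leq\tau}\E_t(T-gt)^2\geq
g^2\Big(\frac{\ell\,\nu(s^2)}{1-\tau\|s\|_\infty}+\frac{\pi^2}{\tau^2}\Big)^{-1}.
\]
\end{lemma}

\emph{Projection of the outputs.} Set $\ell=n$ for Theorem~\ref{th:main} and
$\ell=Mn$ for Theorem~\ref{th:pull}. For fixed $c$, Lemma~\ref{le:target} places
all the numbers $u^T\ts'$ in a known interval of length $O(\ell^{-1/2})$. When
evaluating $\cR$, we project all outputs on this interval, which cannot increase
the error. The squared error multiplied by $\ell$ is then bounded. Its
expectation changes by $o(1)$ if the law of the output changes by $o(1)$ in total
variation, or if the target changes by $o(\ell^{-1/2})$.

The last lemma is an elementary form of the bounds based on Hellinger
processes~\cite[Ch.~V]{js}. For laws on a finite set, write
$\mathsf d(p,q)=1-\sum\sqrt{pq}$. Recall that $\mathsf d$ is subadditive on
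products and that $\mathrm{TV}\leq\sqrt{2\mathsf d}$. If $q\ll p$, then also
$\mathsf d(p,q)\leq\sum_{p>0}(q-p)^2/p$.

\begin{lemma}\label{le:hel}
Let $P$ and $Q$ be laws of a finite sequence of finitely valued variables. Let
$p_k$ and $q_k$ be the conditional laws of the $k$th term given the earlier
ones, and let $A=\sum_k\mathsf d(p_k,q_k)$. For every $\epsilon\in(0,1)$,
\[
\mathrm{TV}(P,Q)\leq2\sqrt{2\epsilon}+\E_P[A]/\epsilon .
\]
\end{lemma}

\begin{proof}
Define a law $Q'$ by $q_k'=q_k$ if $\sum_{j\leq k}\mathsf d(p_j,q_j)\leq\epsilon$,
and $q'_k=p_k$ otherwise. Along every path,
$\prod_k(1-\mathsf d(p_k,q'_k))\geq1-\epsilon$. The number $1-\mathsf d(P,Q')$ is
the mean of this product under the conditional laws proportional to
$\sqrt{p_kq'_k}$. Hence $\mathrm{TV}(P,Q')\leq\sqrt{2\epsilon}$. The laws $Q$ and
$Q'$ coincide on $\{A\leq\epsilon\}$, so that
$\mathrm{TV}(Q,Q')\leq Q'(A>\epsilon)\leq P(A>\epsilon)+\sqrt{2\epsilon}$.
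Markov's inequality gives the result.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

Set $S=u^TH^{-1}\av{\zeta}$, so that $\E S^2=u^TVu$.

\subsection{Lower bound}

We may assume that $\E S^2>0$. Let $s(\omega)$ be bounded, centered and non-zero.
Set $c_0=c/(2\|s\|_\infty)$, and let $\mu_t=(1+ts)\mu$ for $|t|\leq c_0/\sqrt n$.
Write $\Wb_t$ for the mean matrix under $\mu_t$ and $v(t)$ for its Perron vector.
All estimates below are uniform in $t$.

We first build a balanced replica for each $t$. Take $M=n^3$, and choose integers
$M_i$ with sum $M$ and $|M_i-Mv_i(t)|\leq1$. Set $\bar v=(M_i/M)_i$ and
\[
q=\bar v+(n^2-1)(I-\Wb_t^{\,T})\bar v,\qquad W^\circ=\un q^T .
\]
Since $\bar v-v(t)=O(n^{-3})$, we have $q=\bar v+O(1/n)$. Also $\un^Tq=1$, so
that $W^\circ$ is stochastic for large $n$. By construction,
\[
\bar v^T\big((1-n^{-2})\Wb_t+n^{-2}W^\circ\big)=\bar v^T .
\]
The replica therefore belongs to $\mathcal N_n(c)$. By Lemma~\ref{le:target},
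its target satisfies $u^T(\ts'-\ts)=t\,\E[Ss]+O(1/n)$.

Next, assign the labels uniformly at random and watch one agent of site 1. The
resulting risk is at most the worst-case risk. Let $E$ be the event that
$W^\circ$ is never used, and that the $nN$ speakers are distinct from each other
and from the watched agent. It is independent of the variables $\omega_k$, the
labels and the random bits of the algorithm. Its probability is $1-O(1/n)$,
because every site has order $n^3$ agents.

On $E$, the speakers and the watched agent carry a uniformly random list of
$nN+1$ distinct labels from $\{1,\dots,M\}$. The law of this list does not depend
on $t$. These agents receive messages only from speakers. Their whole execution
can thus be simulated from $\omega_1,\dots,\omega_n$ and independent randomness,
without knowing $t$ or the sizes $M_i$.

The watched output is therefore within $O(1/n)$ in total variation of one fixed
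randomized statistic of $n$ samples from $\mu_t$. Lemma~\ref{le:vt} and the
projection of Appendix~\ref{app:prel} give
\[
\liminf_n\,n\,\cR(\mathcal N_n(c))\geq\frac{(\E[Ss])^2}{\E s^2+\pi^2/c_0^2}.
\]
Let $c\to\infty$, and then let $s\to S$ in $L^2(\mu)$. The right-hand side tends
to $u^TVu$.

\subsection{Upper bound}

Take any sequence of networks in $\mathcal N_n(c)$. Under the damped diffusion,
all agents of a site hold the same iterate. With probability at least $1-1/n$,
the matrix $W^\circ$ is never used. The iterates are then those of the base
network driven by $\mu'$.

The density of $\mu'^{\otimes n}$ with respect to $\mu^{\otimes n}$ has second
moment at most $(1+c^2/n)^n\leq e^{c^2}$. By the Cauchy--Schwarz inequality, the
remainder in~\eqref{eq:exp} also tends to zero in probability under $\mu'$. The
matrix $W^\circ$ moves the Perron vector by $O(n^{-2})$, so
Lemma~\ref{le:target} applies and gives
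\[
\sqrt n\,(\bar\theta_{n,a}-\ts')=\frac1{\sqrt n}\sum_{k=1}^nH^{-1}
\big(\av{\zeta(\omega_k)}-\E'\av{\zeta}\big)+o_P(1).
\]
Since $d\mu'/d\mu\to1$ uniformly, Lindeberg's theorem gives the limit
$\mathcal N(0,V)$. After projection, the scaled error of $u^T\bar\theta_{n,a}$ is
bounded and no larger than before. As the sequence of networks was arbitrary,
$\limsup_nn\,\cR(\mathcal N_n(c))\leq u^TVu$. \hfill$\square$

\section{Proof of Theorem~\ref{th:pull}}

Set $S_i=u^TH^{-1}\zeta_i$. It is a centered function of $\omega^i$, and
$\sum_iv_i\E S_i^2=u^TV_0u$. A population is balanced if and only if
$(M_i/M)_i$ is the Perron vector of its mean matrix on the sites. Since
$n=o(M)$, we have $1/M=o((Mn)^{-1/2})$.

\subsection{Lower bound}

We may assume that $u^TV_0u>0$. Let $s_i(\omega^i)$ be bounded, centered and not
all zero. Set $c_0=c/(2\max_i\|s_i\|_\infty)$, and let
$\mu_{i,t}=(1+ts_i)\mu_i$ for $|t|\leq c_0/\sqrt{Mn}$. Define $\Wb_t$ and $v(t)$
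as before, and choose integers $M_i$ with sum $M$ and $|M_i-Mv_i(t)|\leq1$. All
estimates are uniform in $t$ and in the algorithm.

\subsubsection{Exact balance}
Let $\sigma_i=Mv_i(t)/M_i=1+O(1/M)$. Multiply $\mu_{i,t}$ by $\sigma_i$ on
$\{j_i\neq i\}$. On $\{j_i=i\}$, multiply it by the factor that restores total
mass one. This factor is $1+O(1/M)$ because $\bar w(i,i)>0$. The new mean matrix
is $I+\operatorname{diag}(\sigma)(\Wb_t-I)$, and its Perron vector is
$(M_i/M)_i$. For large $M$, we obtain a population in $\mathcal P_M(c)$ with
\[
u^T(\ts'-\ts)=t\sum_iv_i\,\E[S_is_i]+O(1/M).
\]
The relative entropy between the modified and unmodified laws of all $Mn$ draws
is $O(n/M)=o(1)$. We may therefore evaluate the risk with the laws $\mu_{i,t}$.

\subsubsection{Removing the dependence on the sizes}
Number the agents within each site, and assign the labels uniformly at random.
The \emph{core} of site $i$ consists of its first
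$M_i^0=\lfloor Mv_i-c_1\sqrt{M/n}\rfloor$ agents. The constant $c_1>0$ is chosen
so that $M_i^0\leq M_i$ for all admissible $t$. Then $M_i-M_i^0=O(\sqrt{M/n})$.

We compare the true system with the \emph{core system}, in which every read
directed to a site picks a uniform agent of its core. Condition on the labels,
the random bits and all the draws $\omega^i$. The messages displayed at round $k$
are then determined by the messages read in the earlier rounds. Let $\nu_{k,j}$
and $\nu^0_{k,j}$ be their empirical laws on site $j$ and on its core. In each
system, the $M$ messages read at round $k$ are conditionally independent. Their
laws are of the form $\nu_{k,j}$ in the true system and $\nu^0_{k,j}$ in the core
system. The variable $A$ of Lemma~\ref{le:hel} thus satisfies
\[
A\leq M\sum_{k=1}^n\sum_{j=1}^N\ \sum_{z:\,\nu_{k,j}(z)>0}
\frac{(\nu^0_{k,j}(z)-\nu_{k,j}(z))^2}{\nu_{k,j}(z)}\,.
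\]
Now remove the conditioning. In the true system, the agents of a site are
exchangeable. Given $\nu_{k,j}$, the messages of the core are therefore a sample
without replacement, and
\[
\E\big[(\nu^0_{k,j}(z)-\nu_{k,j}(z))^2\mid\nu_{k,j}\big]
\leq\nu_{k,j}(z)\,\frac{M_j-M_j^0}{M_j^0(M_j-1)}\,.
\]
There are $2^B$ possible messages, so that $\E A=O(2^B\sqrt{n/M})=o(1)$. Apply
Lemma~\ref{le:hel} conditionally and take the expectation. The output of the
first agent of site 1 has the same law in the two systems, up to $o(1)$ in total
variation.

\subsubsection{Reduction to independent samples}
In the core system, the other agents never influence the core. The core sizes
and the law of the core labels do not depend on $t$. To simulate the core, it
suffices to have $nM_i^0\leq Mnv_i$ samples from each $\mu_{i,t}$.

Draw $\ell=Mn+\lceil(Mn)^{2/3}\rceil$ independent pairs $(i,\omega^i)$, where $i$
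has law $v$ and $\omega^i$ has law $\mu_{i,t}$. By Chebyshev's inequality, they
contain enough samples with probability $1-o(1)$. Lemma~\ref{le:vt} applies to
these pairs and yields
\[
\liminf_M\,Mn\,\cR(\mathcal P_M(c))\geq
\frac{\big(\sum_iv_i\E[S_is_i]\big)^2}{\sum_iv_i\E s_i^2+\pi^2/c_0^2}.
\]
Let $c\to\infty$, and then let $s_i\to S_i$ in $L^2(\mu_i)$.

\subsection{Upper bound}

We need an averaging routine with short messages. It sends rounded values modulo
$2^B$, an idea used in~\cite{moniqua}.

\begin{lemma}\label{le:avg}
Let $2^B/\log M\to\infty$. Suppose that each agent $a$ of a population in
$\mathcal P_M(c)$ holds a number $z_a$ with $|z_a|\leq\log M$. In $O(\log^6M)$
rounds, all agents can compute $\bar z=M^{-1}\sum_az_a$ with an error
$o_P(M^{-1/2})$, uniformly in the population and in $z$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the $M\times M$ zero-one matrix of the reads in one round. Its mean
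is doubly stochastic. This mean annihilates the vectors with zero sum on each
site, and it acts as the matrix of the sites on vectors that are constant on
each site. By~\eqref{eq:gap} and continuity, there is a $\lambda\in(0,1]$,
depending only on the base network, such that $z^T(I-\E\Pi)z\geq\lambda|z|^2$ for
all $z\perp\un$ and large $M$.

Set $\beta=\log^{-4}M$ and $T=\lceil4\log M/(\beta\lambda)\rceil$. Since
$\E|\Pi z|^2=|z|^2$, we have for $z\perp\un$
\begin{equation}\label{eq:contr}
\E|(1-\beta)z+\beta\Pi z|^2=|z|^2-2\beta(1-\beta)\,z^T(I-\E\Pi)z
\leq(1-\beta\lambda)|z|^2 .
\end{equation}

The routine has $\lceil\log_2M\rceil$ stages of $T$ rounds. Each stage uses a
bound $r$ on the spread $\max_az_a-\min_az_a$ at its start. This bound is
$2\log M$ in the first stage and is halved after each stage. Let
$\varepsilon=r/(8\beta T)$. At each round, every agent rounds its value to an
adjacent multiple of $\varepsilon$, independently and without bias. It displays
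the corresponding integer modulo $2^B$. A reader decodes the compatible multiple
$\tilde z$ nearest to its own value $z_a$, and replaces $z_a$ by
$(1-\beta)z_a+\beta\tilde z$.

Suppose that the bound $r$ is valid at the start of a stage. As long as decoding
is correct, rounding adds at most $2\beta T\varepsilon=r/4$ to the spread. Since
$\beta T=O(\log M)$, we have $2^{B-1}\varepsilon>5r/4+\varepsilon$ for large $M$.
By induction, decoding is correct throughout the stage. By~\eqref{eq:contr}, the
recursion without rounding ends at a mean square distance at most $M^{-3}r^2$
from the constant vectors. Its spread therefore exceeds $r/4$ with probability
at most $64M^{-3}$. Otherwise, the bound $r/2$ is valid for the next stage.

Stop the process at the end of the first stage that fails, if there is one. The
mean of the values is then a martingale, because $\E\Pi$ is doubly stochastic and
the rounding is unbiased. The reads are independent, and so are the roundings,
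so each increment has variance $O(\beta^2r^2/M)$. The total variance is
$O(\beta^2T\log^2M/M)=o(1/M)$. With probability $1-o(1)$ no stage fails, and the
final spread is at most $2\log M/M$.
\end{proof}

Reserve the last $O(\log^6M)$ rounds for this routine, which leaves
$n'=n(1-o(1))$ rounds. During these, each agent displays its site and makes its
observations at $\ts$. An agent of site $i$ can thus compute $S_i$ at each round.
Let $s_i$ be a bounded truncation of $S_i$, recentered under $\mu_i$. The agent
sets $z_a$ equal to the sum of its $n'$ values of $s_i$, divided by $\sqrt{n'}$.
By Hoeffding's inequality, $\max_a|z_a|\leq\log M$ with probability $1-o(1)$.

The variable $\bar z/\sqrt{n'}$ has variance $(\sum_iv_i\E s_i^2+o(1))/(Mn)$. By
Lemma~\ref{le:target}, its mean differs from $u^T(\ts'-\ts)$ by at most
$(c\max_i\E|S_i-s_i|+o(1))/\sqrt{Mn}$. The agents compute $\bar z$ by
Lemma~\ref{le:avg} and output the projection of $u^T\ts+\bar z/\sqrt{n'}$. Since
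the scaled error is bounded after projection,
\[
\limsup_M\,Mn\,\cR(\mathcal P_M(c))\leq\sum_iv_i\E s_i^2
+c^2\max_i\big(\E|S_i-s_i|\big)^2 .
\]
Letting the truncation level tend to infinity gives $u^TV_0u$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{mbf} G.~Morral, P.~Bianchi, and G.~Fort, ``Success and failure of
adaptation-diffusion algorithms for consensus in multi-agent networks,''
arXiv:1410.6956, 2014.

\bibitem{bfh} P.~Bianchi, G.~Fort, and W.~Hachem, ``Performance of a distributed
stochastic approximation algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~59,
2013.

\bibitem{extra} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact
first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J.
Optim.}, vol.~25, 2015.

\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric
convergence for distributed optimization over time-varying graphs,'' \emph{SIAM
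J. Optim.}, vol.~27, 2017.

\bibitem{fh} P.~Frasca and J.~M. Hendrickx, ``On the mean square error of
randomized averaging algorithms,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{el} M.~de Vos, S.~Farhadkhani, R.~Guerraoui, A.-M. Kermarrec, R.~Pires,
and R.~Sharma, ``Epidemic learning: Boosting decentralized learning with
randomized communication,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{whay} F.~Wang, Y.~He, S.~Alghunaim, and K.~Yuan, ``On the limits of
stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.

\bibitem{lcly} L.~Liang, X.~Chen, G.~Luo, and K.~Yuan, ``Achieving linear
speedup and near-optimal complexity for decentralized optimization over
row-stochastic networks,'' arXiv:2506.04600, 2025.

\bibitem{ht} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Fundamental limitations for
anonymous distributed systems with broadcast communications,'' in \emph{Proc.
Allerton Conf.}, 2015.

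\bibitem{kdg} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of
aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.

\bibitem{hvd} C.~N. Hadjicostis, N.~H. Vaidya, and A.~D.
Dom\'{\i}nguez-Garc\'{\i}a, ``Robust distributed average consensus via exchange
of running sums,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{lsy} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over
time-varying row-stochastic digraphs,'' arXiv:2512.24483.

\bibitem{dr} J.~C. Duchi and F.~Ruan, ``Asymptotic optimality in stochastic
optimization,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{gw} P.~E. Greenwood and W.~Wefelmeyer, ``Efficiency of empirical
estimators for Markov chains,'' \emph{Ann. Statist.}, vol.~23, 1995.

\bibitem{km} S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of
distributed gossip (linear parameter) estimation: Fundamental limits and
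tradeoffs,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, 2011.

\bibitem{pj} B.~T. Polyak and A.~B. Juditsky, ``Acceleration of stochastic
approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.

\bibitem{aysal} T.~C. Aysal, M.~E. Yildiz, A.~D. Sarwate, and A.~Scaglione,
``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal
Process.}, vol.~57, 2009.

\bibitem{bh} P.~Barooah and J.~P. Hespanha, ``Estimation on graphs from relative
measurements,'' \emph{IEEE Control Syst. Mag.}, vol.~27, 2007.

\bibitem{st} D.~A. Spielman and S.-H. Teng, ``Spectral partitioning works:
Planar graphs and finite element meshes,'' \emph{Linear Algebra Appl.},
vol.~421, 2007.

\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees
inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\bibitem{js} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic
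Processes}, 2nd~ed. Springer, 2003.

\bibitem{moniqua} Y.~Lu and C.~De~Sa, ``Moniqua: Modulo quantized communication
in decentralized SGD,'' in \emph{Proc. ICML}, 2020.

\end{thebibliography}

\end{document}
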